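# Learning Concept Hierarchies from Noisy Top-Level Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Lynch and Mallmann-Trenn showed that a layered Spiking Neural Network using Oja's rule can learn a concept hierarchy if every concept is shown repeatedly, children before parents. Their hierarchies have $k$ roots, $k$ children per concept, and $\ell$ levels above $N=k^{\ell+1}$ leaves. We ask how many showings are needed in total when the schedule and the learning rule may be chosen freely. We use their noise model, in which a showing keeps a random fraction $q$ of the children at every level, and we fix positive recognition thresholds.

We give a local learning rule that learns the entire hierarchy from showings of the roots alone, whenever $2/k\le q<1$. (If $q$ is below the lower recognition threshold, the firing threshold is reduced during training.) For $q$ bounded away from $0$ and $1$, it uses $O(kq^{-\ell}\log N)$ showings. For large $k$ and $\ell\ge4$, this is optimal among all schedules and all learners that propose $N^{O(1)}$ candidate representatives, even if the teacher knows the future noise. In contrast, Oja's rule needs at least $k^\ell$ showings whenever $q\ge2/k$, if its weights start uniform and stay positive.

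When $k$ is also large compared with $\ell^2\log^2k$, we determine the best amount of noise for $q\in[1/2,1]$. With replay of stored examples allowed, the optimum is $\Theta(k\ell^2\log k)$ showings, attained at $q\approx1-1/\ell$. Without noise, all such learners need more than $k^\ell/4$.

**Keywords:** Hierarchical Concepts, Spiking Neural Networks, Training Schedules, Oja's Rule, Lower Bounds

## 1 Introduction

We are interested in *how much teaching is needed to learn a concept that has parts*. Must a learner meet each part in isolation before it meets the whole? Or can it discover the parts from incomplete views of the whole? Does the answer depend on how its synapses change?

Lynch and Mallmann-Trenn [1] introduced a model in which these questions are precise. Their algorithms use Oja's rule and a *bottom-up* schedule, in which each concept is shown many times before its parent is shown at all. Training therefore takes more showings than there are concepts. In Section 8 of [1] they ask whether other orders are possible, how the order affects learning time, and what other Hebbian rules would achieve.

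This paper shows that the long schedule is forced by Oja's rule, and also by the absence of noise. With noise and a different rule, it can be shortened enormously. Noise helps because the leaves of a sub-concept tend to disappear together, so one noisy view of a root carries information about many sub-concepts at once.

**In more detail:** Sections 2–4 give the models and problems. Section 5 presents a network that needs no Winner-Take-All mechanism and accepts concepts in any order. It learns a concept once that concept has had enough opportunities to appear, alone or inside an ancestor. The analysis is in Appendix A.

Section 6 proves two lower bounds. The first applies to Oja's rule and its linear relatives, for any number of neurons and layers. The second applies to every learner with polynomially many candidate representatives. For fixed positive recognition thresholds, large $k$, and $\ell\ge4$, the results are as follows.

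| Learner | Range | Total showings |
|---|---|---|
| Oja's rule, uniform start, positive weights | $q\ge2/k$ | at least $k^\ell$ |
| Best possible | $q=1$, $k\ge\ln N\ln k$ | more than $k^\ell/4$ |
| Best possible, attained by our network | $q$ bounded away from $0$ and $1$ | $\Theta(kq^{-\ell}\log N)$ |
| Best possible, attained with replay | $\Omega(1)\le q\le1-\frac{\ln N\ln k}{k}$ | $\Theta\big(\frac{kq^{-\ell}\log N}{1-q}\big)$ |

In the last two rows, showing only the roots is an optimal schedule up to a constant factor.

**Related work:** The sequels to [1] treat overlap and feedback [2] and multi-neuron representations [3]. Their feed-forward learning algorithms adapt the bottom-up approach. We know of no earlier bounds in this model that range over all schedules.

The idea of recovering a tree from co-occurrence statistics is well established. Multicast tomography infers a tree from independent link losses [4, 5, 6], and its grouping algorithms find siblings and then treat their union as a new leaf. Mossel [7] reconstructs a different tree model level by level from logarithmically much data. Arora, Bhaskara, Ge and Ma [8] learn sparse deep generative models from pairwise correlations. Our network uses the same level-by-level principle. Those algorithms are centralized and have a fixed source of samples. Here the work is done by individual synapses, and the lower bounds allow a teacher to choose which subtree is sampled.

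Our synaptic update is the Shiryaev–Roberts change-detection statistic [9, 10]. Our bound for Oja's rule [11] is in the spirit of Miller and MacKay [12], who showed that multiplicatively normalized Hebbian learning produces graded receptive fields. Abbe, Cornacchia and Lotfi [13] prove that a curriculum helps gradient descent learn parities, another setting in which the benefit of a curriculum is established for a particular learning method.

## 2 Data Model

The definitions in this section are those of [1].

### 2.1 Concept hierarchies

There is a universe $D_0$ of $n$ level $0$ concepts. A *concept hierarchy* is a forest with $k$ roots at level $\ell$, in which each concept of level $j\ge1$ has $k$ children at level $j-1$. Its concept set is $C$ and its leaf set is $C_0\subseteq D_0$. We write $N=|C_0|=k^{\ell+1}$.

A concept counts as its own ancestor and descendant. We write $leaves(c)$ for the level $0$ descendants of $c$, and $anc_j(a)$ for the level $j$ ancestor of a leaf $a$.

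### 2.2 Support

Let $B\subseteq D_0$. A leaf belongs to $supported_r(B)$ if it belongs to $B$. Any other concept belongs to $supported_r(B)$ if at least $rk$ of its children do. We fix $0<r_1\le r_2\le1$ and put $s=\lceil r_1k\rceil$.

### 2.3 Noisy showings

Fix $p\in(0,1]$ and put
$$m=\lceil pk\rceil,\qquad q=\frac mk,\qquad q'=\frac{m-1}{k-1}.$$
To *show* $c$, mark $c$. Then, recursively, mark an independent uniformly random set of $m$ children of each marked non-leaf concept. The set of marked leaves is presented as input. Different showings use independent choices. The case $q=1$ is noise-free.

## 3 Network Model

As in [1], a network has layers of $n$ neurons, with all edges from each layer to the next and weights in $[0,1]$. Layer $0$ has one neuron for each element of $D_0$, and presenting $B$ makes exactly the neurons for $B$ fire. Any other neuron fires when its *potential*, the total weight from neighbors that fired in the previous round, reaches the threshold.

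A neuron changes its incoming weights only when its *engaged* flag is set. If $w$ is its weight vector, $x$ its input vector and $z=w\cdot x$, then Oja's rule is
$$w\leftarrow(1-\eta z^2)\,w+\eta z\,x.\tag{1}$$

Showing number $t$ reaches layer $j$ at time $t+j$, and there it meets weights that reflect exactly the earlier showings. So we may treat showings one at a time: first all layers fire, and then the weights change.

## 4 Problem Statements

### 4.1 Robust recognition

**Definition 4.1 (Recognition).** A Boolean function $f$ on subsets of $C_0$ *recognizes* $c$ if $f(B)=1$ whenever $c\in supported_{r_2}(B)$, and $f(B)=0$ whenever $c\notin supported_{r_1}(B)$. A network recognizes $c$ if, with all flags off, the response of a designated neuron $rep(c)$ does so. Layer $0$ neurons represent only level $0$ concepts.

### 4.2 Learning

A *schedule* is any list $c_1,\dots,c_T$ of concepts, shown in that order. The goal is to recognize every concept afterward. The cost is the length $T$.

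**Definition 4.2 (Exposure).** Let $y_t(c)$ be the probability that showing $t$ marks $c$. This is $q^{level(c_t)-level(c)}$ if $c_t$ is an ancestor of $c$, and $0$ otherwise. The *exposure* of $c$ at time $t$ is $Y_c(t)=\sum_{t'\le t}y_{t'}(c)$.

## 5 An Algorithm for Learning in Any Order

### 5.1 The network

Assume $2\le m\le k-1$, and let $\delta\in(0,1/2]$ be the allowed failure probability. Define
$$\Lambda=\frac N\delta,\qquad H=\Lambda^7,\qquad V=\left\lceil\frac{400\ln\Lambda}{q^2(1-q)}\right\rceil,\qquad \lambda_1=\frac1q,\qquad\lambda_0=\frac{1-q'}{1-qq'}.$$
Name the neurons $(j,a)$, for $0\le j\le\ell$ and $a\in D_0$. Put $W_j=k^{1-j}$ and $\varepsilon_j=W_j/(nH)$. An edge into layer $j$ is *strong* if its weight is $W_j$, and *weak* otherwise. All weights start at $0$.

**Engagement:** For $j\ge1$, neuron $(j,a)$ is engaged in a showing exactly when:

1. neuron $(j-1,a)$ fires;
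2. fewer than $k^j$ of its incoming edges are strong; and
3. the concept shown has level at least $j$.

Condition 3 is vacuous when only roots are shown. In general, the level can be read from the size of the input. The Winner-Take-All assumption of [1] also uses the level.

**Learning rule:** An engaged neuron in layer $j$ updates each weak incoming edge by
$$w\leftarrow\lambda_x\,(w+\varepsilon_j),\tag{2}$$
where $x\in\{0,1\}$ says whether the source of the edge fired. If the result is at least $W_j/n$, the weight is set to $W_j$. Strong edges never change.

**Threshold:** The threshold is $\min\{m,s\}$ during training and $s$ afterward. In particular, it never changes if $q\ge r_1$.

### 5.2 Main results

Let $\sigma_j=(V+1)\sum_{i=0}^{j-1}q^{-i}$.

**Theorem 5.1 (Any-Order Learning Theorem).** *Assume $2\le m\le k-1$. Fix any hierarchy and any schedule. With probability at least $1-\delta$, the following holds for every $t$ and every concept $c$ of level $j\ge1$. If $Y_c(t)\ge\sigma_j$, then after $t$ showings the network recognizes $c$ and all its descendants.*

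*In particular, it suffices to show each root $\lceil\sigma_\ell\rceil$ times, for a total of*
$$O\!\left(\frac{k\,q^{-\ell-1}}{1-q}\,\min\Big\{\ell,\frac1{1-q}\Big\}\log\frac N\delta\right)$$
*showings.*

For a level $j$ concept $c$, the neurons $(j,a)$ with $a\in leaves(c)$ all come to compute the same function. We designate the one with the least index as $rep(c)$. Unlike the noisy-learning theorem of [1], Theorem 5.1 needs no upper limit on the number of showings.

The minimum in the bound arises because each layer waits for the one below. It disappears if examples can be reused. In *training with replay*, the inputs are recorded and presented $\ell$ times, and only layer $j$ may be engaged during pass $j$. We count only the original showings.

**Theorem 5.2 (Replay Theorem).** *Assume $2\le m\le k-1$, and show each root $\lceil Vq^{1-\ell}\rceil$ times. After training with replay, the network recognizes every concept with probability at least $1-\delta$.*

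### 5.3 Proof idea

Suppose that layer $j-1$ has been learned, and that a level $j-1$ concept is marked in a showing of level at least $j$. Each of its siblings is then marked with probability $q'$. Every other concept of that level is marked with probability at most $qq'$. The factors $\lambda_1$ and $\lambda_0$ are the likelihood ratios between these two cases, so rule (2) makes the correct weights grow exponentially.

The difficulty is that layer $j$ does not know when layer $j-1$ is ready. We show that the bound $qq'$ also holds while the lower layers are only partly learned, so wrong weights stay small throughout. Correct weights may shrink during this period, but the term $\varepsilon_j$ lets them start afresh at any time.

## 6 Lower Bounds

### 6.1 Impossibility of short schedules for Oja's rule

Call an update *linear* if it has the form $w\leftarrow\alpha w+\alpha'x$ with scalars $\alpha,\alpha'\ge0$. The scalars may depend on anything, including the hierarchy.

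Oja's rule (1) is linear whenever $\eta z^2\le1$. This holds in layer $1$ in every run whose weights stay positive, because each showing leaves some input silent. Hebb's rule with decay or multiplicative normalization is also linear. Rule (2) is not.

**Theorem 6.1.** *Assume $m\ge2$. Consider a layered network with nonnegative weights, of any depth and width. Suppose that each layer $1$ neuron starts with equal incoming weights and makes only linear updates. The thresholds, flags and higher-layer weights are arbitrary.*

*If the trained network recognizes a level $1$ concept $c$, then the schedule contains $c$ or a child of $c$. Hence recognizing the hierarchy requires at least $k^\ell$ showings.*

*Proof.* Suppose the schedule contains neither $c$ nor a child of $c$. Let $B=leaves(c)$ and $B'=C_0\setminus B$. Then $rep(c)$ must fire on $B$ and must not fire on $B'$. For a vector $u$, write $u(B)=\sum_{a\in B}u_a$.

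*Claim:* Every layer $1$ weight vector satisfies $w(B')\ge w(B)$ at all times.

This holds initially because $|B'|\ge|B|$. Linear updates preserve it, provided each input satisfies $x(B')\ge x(B)$. If the concept shown is not an ancestor of $c$, then $x(B)=0$. Otherwise it has level at least $2$, so at least $m^2\ge2m$ leaves are presented, and at most $m$ of them lie in $B$. This proves the claim.

Thus every layer $1$ neuron that fires on $B$ also fires on $B'$. Since weights are nonnegative, the same is true in every higher layer, by induction. Applying this to $rep(c)$ gives a contradiction.

Finally, the $k^\ell$ level $1$ concepts have disjoint sets of descendants. ∎

### 6.2 Assumptions for the general lower bound

We now allow arbitrary learners and a very powerful teacher.

1. The leaf set $C_0$ and an unlabeled forest of *positions* are public. The hierarchy is given by a uniformly random bijection from leaf positions to $C_0$.
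2. The *noise* is drawn in advance. It consists of an independent uniform set of $m$ children for each time and each non-leaf position.
3. The teacher sees the hierarchy and all the noise, and chooses a list of at most $T$ positions to show.
4. The learner receives this list and the presented sets, and outputs at most $M$ Boolean functions. It *succeeds* if each concept is recognized by one of them.

A network that designates at most $M$ candidate neurons is such a learner, provided its flags are computed from this information. Some bound on $M$ is necessary, since otherwise the learner could list all functions.

### 6.3 Impossibility for arbitrary learners

**Theorem 6.2.** *Fix $r_1>0$, $\beta\in(0,1/2]$ and $A\ge2$. There are constants $\gamma>0$ and $k_0$ such that, for $k\ge k_0$, $\ell\ge4$ and $M\le N^A$, every teacher and learner succeed with probability at most $1/N$ in each of these cases:*

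*(a) $\beta\le q\le1-\beta$ and $T\le\gamma kq^{-\ell}\ln N$.*

*(b) $\beta\le q\le1$, $k\ge\ln N\ln k$, and $T\le\gamma kq^{-\ell}\min\big\{\frac{\ln N}{1-q},\frac k{\ln k}\big\}$.*

*(c) $q=1$, $k\ge\ln N\ln k$, and $T\le k^\ell/4$.*

The proof looks for level $1$ concepts that always appear together or not at all. Such concepts are not completely indistinguishable, because each marked concept has *exactly* $m$ marked children. The next lemma bounds what those counts can reveal.

Fix a list, and fix the noise at positions of level at least $2$. A *$g$-group* is a set of $g$ level $1$ positions such that every showing marks all of them or none, and none of their leaves is on the list. Put
$$\kappa=\binom{gk}{gm}\Big/\binom km^{g}.$$
The numerator is the sum of the products $\prod_i\binom k{m_i}$ over $m_1+\dots+m_g=gm$. By log-concavity, each product is at most $\binom km^g$. Hence $1\le\kappa\le(k+1)^g$. Also, $\kappa=1$ if $q=1$.

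**Lemma 6.3.** *Suppose there are $G$ disjoint $g$-groups, each marked in at most $v$ showings. Then the conditional probability of success is at most*
$$\left[M\Big(\frac e{r_1g}\Big)^{s}\kappa^v\right]^G.$$

*Proof.* Condition also on the learner's random choices, on the labels and noise outside the groups, and on the set $P_i$ of $gk$ labels used in each group $i$.

Two things remain random. The first is the ordered partition of each $P_i$ into $g$ blocks of size $k$, which is uniform and independent across groups. The second is the set $X_{i,t}\subseteq P_i$ presented in each showing $t$ that marks group $i$. The learner's output is a function of the sets $X_{i,t}$.

Given the partitions, these sets are independent, and each takes any particular value with probability at most $\binom km^{-g}$. Consider a *reference experiment* in which they are instead independent uniform $gm$-subsets, independent of the partitions. Every outcome is at most $\kappa^{vG}$ times as likely in the real experiment as in the reference experiment. So it suffices to bound success in the latter, where we may regard the output as fixed.

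Suppose $f$ would recognize a level $1$ concept with leaf set $S$, and also one with leaf set $S'$. Then $f(S')=1$, so $|S\cap S'|\ge s$. Consequently, all leaf sets that $f$ recognizes meet one fixed $k$-set in at least $s$ elements. A uniform $k$-subset of $P_i$ does so with probability at most
$$\binom ks g^{-s}\le\Big(\frac e{r_1g}\Big)^s.$$
Success requires the first block of every group to be recognized by one of the $M$ functions. These blocks are independent, which gives the bound. ∎

*Proof of Theorem 6.2.* There are at most $(2N)^T$ lists. By a union bound, it suffices to show that each *fixed* list succeeds with probability at most $2(2N)^{-(T+1)}$. This accounts for everything the teacher knows.

Put $g_0=\lceil e^3/r_1\rceil$, so that $(e/(r_1g_0))^s\le e^{-2s}$. Below, $\gamma\le1$ is sufficiently small and $k$ is sufficiently large, in terms of $r_1,\beta,A$ only.

*Setup for (a) and (b).* Write the assumed bound as $T\le\gamma kq^{-\ell}\Phi$, where $\Phi$ is $\ln N$ in (a) and the minimum in (b). We have $\Phi\le k\ln N$ and $q^{-\ell}\le\beta^{-\ell}\le N^{0.01}$. Since $\ell\ge4$, we also have $k^{\ell-3}\ge N^{0.2}$. Therefore
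$$(T+1)\ln(2N)\le k^2N^{0.02}\le k^{\ell-1}N^{-0.18}.\tag{3}$$

Fix the list and the noise at levels at least $3$, and put $v=2\gamma\Phi/\beta^2$. Each showing marks at most $m^{\ell-2}$ of the $k^{\ell-1}$ level $2$ positions. So on average these positions are marked at most $Tq^{\ell-2}/k\le v/2$ times.

Call a level $2$ position *quiet* if it is marked at most $v$ times and none of its proper descendants is on the list. By Markov's inequality and (3), at least $k^{\ell-1}/2-T\ge k^{\ell-1}/4$ positions are quiet.

In each case we will call certain quiet positions *good*. This event will depend only on the position's own noise and will have probability at least $N^{-0.01}$. Put $\mu=k^{\ell-1}N^{-0.01}/4$. By a Chernoff bound, at least $\mu/2$ positions are good, except with probability $e^{-\mu/8}$.

*Case (a).* A quiet position is good if its first child is never marked. This has probability at least $(1-q)^v\ge\beta^v\ge N^{-0.01}$.

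Divide the first children of good positions into groups of size $g=g_0\lceil N^{0.01}\rceil$. We obtain
$$G\ge\lfloor\mu/(2g)\rfloor\ge k^{\ell-1}N^{-0.03}$$
groups, none of which is ever marked. Apply Lemma 6.3 with $0$ in place of $v$. Its bracket is at most $N^Ae^{-2s}N^{-s/100}\le e^{-1}$, because $s\ge100A$.

So the list succeeds with probability at most
$$e^{-\mu/8}+e^{-G}\le2\exp(-k^{\ell-1}N^{-0.03}),$$
which suffices by (3).

*Case (b).* If $q\le1-1/(2g_0)$, then $\Phi\le2g_0\ln N$, and the result follows from (a) with smaller $\beta$ and $\gamma$. So assume $g_0(1-q)<1/2$.

A quiet position is good if its first $g_0$ children are all marked whenever it is marked. Since $(1-q)v\le2\gamma\ln N/\beta^2$, this has probability at least
$$(1-g_0(1-q))^v\ge e^{-2g_0(1-q)v}\ge N^{-0.01}.$$
Those children form a $g_0$-group that is marked at most $v$ times.

Since $\Phi\le k/\ln k$, we have $\kappa^v\le(k+1)^{g_0v}\le e^{s/2}$. Since $\ln N\le k/\ln k$, we have $M\le e^{s/2}$. The bracket in Lemma 6.3 is therefore at most $e^{-s}$, and $G\ge\mu/2$. We finish as in (a).

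*Case (c).* At least $3k^\ell/4$ level $1$ positions have no descendant on the list. Without noise, any $g_0$ of them that are siblings form a $g_0$-group. Forming such groups leaves fewer than $g_0$ unused positions per parent, so $G\ge k^\ell/(2g_0)$.

Here $\kappa=1$ and $M\le e^{s/2}$, so the list succeeds with probability at most $e^{-sG}$. Finally, $s\ge r_1\ln N\ln k\ge g_0\ln(2N)$ and $T+1\le k^\ell/2$. Hence $sG\ge(T+1)\ln(2N)$, as required. ∎

### 6.4 The optimal number of showings

Fix $M$ with $|C|\le M\le N^A$. Let $T^*$ be the least $T$ for which some teacher and learner succeed with probability at least $1/2$.

**Corollary 6.4.** *Let $k$ be sufficiently large and $\ell\ge4$. With constants depending only on $r_1,\beta,A$:*

1. *If $\beta\le q\le1-\beta$, then $T^*=\Theta(kq^{-\ell}\log N)$. The network of Section 5 attains this without replay.*
2. *If $\beta\le q\le1-(\ln N\ln k)/k$, then $T^*=\Theta(kq^{-\ell}\log N/(1-q))$.*
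3. *If $k\ge\ell\ln N\ln k$, then the minimum of $T^*$ over $q\in[1/2,1]$ is $\Theta(k\ell^2\log k)$, and $p=1-1/\ell$ attains this order. At $p=1$, we have $T^*>k^\ell/4$.*

*Proof.* Take $\delta=1/N$. Part 1 follows from Theorems 5.1 and 6.2(a). Part 2 follows from Theorems 5.2 and 6.2(b).

For Part 3, note that $q^{-\ell}\ge\max\{1,\ell(1-q)\}$. So Theorem 6.2(b), with $\beta=1/2$, gives $T^*=\Omega(k\ell\ln N)$ throughout the range. At $p=1-1/\ell$ we have $1-q\in[1/(2\ell),1/\ell]$ and $q^{-\ell}\le4$, so Theorem 5.2 gives $O(k\ell\ln N)$. Recall that $\ln N=(\ell+1)\ln k$. The last statement is Theorem 6.2(c). ∎

## 7 Conclusions and Future Work

From a uniform start, linear Hebbian learning needs a separate lesson for every level $1$ concept. A nonlinear local rule can instead extract all the concepts from noisy views of the roots. In the ranges of Corollary 6.4(1) and (2), no curriculum improves on this by more than a constant factor.

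**Extensions to our results:** At $p=1-1/\ell$ and $k\ge\ell\ge4$, our network uses $O(k\ell^3\log k)$ showings without replay. We do not know whether a local rule can save the last factor of $\ell$. We also lack matching bounds when $q$ tends to $0$, or tends to $1$ outside the range of Corollary 6.4(2).

**Variations in the network model:** Rule (2) is tuned to $k$ and $q$, and it stores its evidence in very small weights. It would be useful to have a rule that adapts to unknown noise and uses few synaptic states.

**Variations in the data model:** Our analysis relies on subtrees being disjoint. Does showing only the roots remain optimal for the overlapping hierarchies of [2]?

## A Analysis of Any-Order Learning

Throughout, $2\le m\le k-1$. This implies $k\ge3$ and
$$q'\ge q/2,\qquad1-q'\le2(1-q),\qquad1-qq'\le3(1-q),\qquad q^2(1-q)\ge k^{-2}.\tag{4}$$

### A.1 Main Invariants

The weak edges into a layer $j$ neuron have total weight less than $W_j$. So, for an integer threshold $\theta$, the firing rule is:

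> (F) A layer $j$ neuron fires exactly when at least $\theta k^{j-1}$ sources of its strong edges fire.

For a weak edge into layer $j$, write $R=w/\varepsilon_j$. Rule (2) becomes $R\leftarrow\lambda_x(R+1)$, and the edge becomes strong when $R\ge H$.

Call the edge from $(j-1,b)$ to $(j,a)$ *correct* if $a,b\in C_0$ and $anc_j(a)=anc_j(b)$. Call it *wrong* otherwise. For $a\in C_0$, exactly $k^j$ edges into $(j,a)$ are correct.

We analyze an *ideal run*, in which firing follows (F), and wrong edges update $R$ but never become strong. On the same inputs, the real and ideal runs agree until some wrong edge reaches $H$. The three lemmas below concern the ideal run.

Every leaf counts as *learned*. A concept $c$ of level $j\ge1$ is learned if its children are learned and every correct edge into every $(j,a)$ with $a\in leaves(c)$ is strong.

**Lemma A.1.** *Let the threshold be an integer $\theta\in[1,k]$, and let $B\subseteq C_0$ be presented.*

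1. *If $a\notin C_0$, then $(j,a)$ neither fires nor is engaged.*
2. *If $c=anc_j(a)$, then for given weights the firing of $(j,a)$ depends only on $B\cap leaves(c)$. It does not fire if this set is empty.*
3. *If $c=anc_j(a)$ is learned, then $(j,a)$ fires exactly when $c\in supported_{\theta/k}(B)$.*

*Proof.* Use induction on $j$, the case $j=0$ being immediate. Parts 1 and 2 follow from (F), the engagement rule, and the fact that only correct edges are strong.

For Part 3, the strong edges come in $k$ sets of size $k^{j-1}$, one for each child. The sources in a set all fire if that child is supported, and none fires otherwise. Now apply (F). ∎

During training $\theta\le m$. So, in a showing of level at least $j$, neuron $(j,a)$ fires only if $anc_j(a)$ is marked. The converse holds once $anc_j(a)$ is learned.

### A.2 Weight Change for Individual Edges

Fix an edge from $(j-1,b)$ to $(j,a)$ with $a\in C_0$. Put $c=anc_j(a)$ and $d=anc_{j-1}(a)$. If $b\in C_0$, put $d'=anc_{j-1}(b)$.

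**Lemma A.2 (Wrong edges).** *Suppose the edge is wrong. If $b\notin C_0$, it never reaches $H$. If $b\in C_0$, it reaches $H$ within the first $t$ showings with probability at most $Y_c(t)/H$.*

*Proof.* If $b\notin C_0$, the source never fires. Then $R$ never exceeds the fixed point
$$\frac{\lambda_0}{1-\lambda_0}=\frac{1-q'}{q'(1-q)}\le2k<H.$$

Now let $b\in C_0$. Condition on the history before a showing $u$ in which $(j,a)$ is engaged with positive probability. Engagement is then the event that $(j-1,a)$ fires. This requires $d$ to be marked, so it has probability at most $y_u(c)$.

Given that $d$ is marked, engagement depends only on the choices at $d$ and below, by Lemma A.1. These are independent of whether $d'$ is marked. Hence
$$\Pr[x=1\mid\text{engaged}]\le\Pr[d'\text{ marked}\mid d\text{ marked}].$$
The right side is $0$ unless the concept shown is an ancestor of both $d$ and $d'$. In that case their lowest common ancestor has some level $i\ge j+1$, and the right side is $q'q^{i-j}\le qq'$.

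Since $\lambda_1>\lambda_0$ and $qq'\lambda_1+(1-qq')\lambda_0=1$, we get $\mathbb E[\lambda_x\mid\text{engaged}]\le1$. Therefore every showing $u$ satisfies
$$\mathbb E[R(u)\mid\text{history}]\le R(u-1)+y_u(c).$$
Stop the process when it first reaches $H$. Its expectation at time $t$ is at most $Y_c(t)$, and Markov's inequality finishes the proof. ∎

**Lemma A.3 (Correct edges).** *Suppose the edge is correct, and fix times $t_0<t_1$ with $Y_c(t_1)-Y_c(t_0)\ge V$. Condition on any history up to $t_0$ in which the children of $c$ are learned. Then the edge is still weak at $t_1$ with probability at most $\Lambda^{-4}$.*

*Proof.* Call a showing in $(t_0,t_1]$ *relevant* if it has level at least $j$ and marks $d$. Showing $u$ is relevant with probability $q\,y_u(c)$. To each relevant showing assign the factor $\lambda=\lambda_1$ if it marks $d'$, and $\lambda=\lambda_0$ otherwise. Let $L$ be the product of these factors.

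Suppose the edge is weak at $t_1$. Then $(j,a)$ had fewer than $k^j$ strong edges throughout. By Lemma A.1, it was engaged in exactly the relevant showings, and the edge was updated with exactly these factors. Each update gives at least $\lambda\max\{R,1\}$, so $L\le\max\{R(t_1),1\}<H$. It remains to bound $\Pr[L<H]$.

*Claim:* With $h=q(1-q)/48$, we have $\mathbb E[\lambda^{-1/2}\mid\text{relevant}]\le1-h$.

*Proof of Claim:* If $d'=d$, the expectation is $\sqrt q\le1-(1-q)/2$. Otherwise $d'$ is a sibling of $d$ and is marked with probability $q'$. The expectation is then
$$q'\sqrt q+\sqrt{(1-q')(1-qq')}=1-\tfrac12q'(1-\sqrt q)^2-\tfrac12\big(\sqrt{1-qq'}-\sqrt{1-q'}\big)^2.$$
By (4), the two subtracted terms sum to at least
$$\frac{q'(1-q)^2}8+\frac{q'^2(1-q)^2}{8(1-qq')}\ge\frac{q'(1-q)}{24}\big(3(1-q)+q'\big)\ge\frac{q'(1-q)}{24}\ge h.$$
*End of proof of Claim.*

The showings are independent, so
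$$\mathbb E[L^{-1/2}]\le\prod_{u=t_0+1}^{t_1}\big(1-qh\,y_u(c)\big)\le e^{-qhV}\le\Lambda^{-8}.$$
By Markov's inequality, $\Pr[L<H]\le H^{1/2}\Lambda^{-8}\le\Lambda^{-4}$. ∎

### A.3 Proof of Theorem 5.1

We assign a deterministic *deadline* $t(c)$ to each concept. Leaves have deadline $0$. For any other $c$, let $t^-(c)$ be the latest deadline of its children, and let $t(c)$ be the first time $t$ with
$$Y_c(t)\ge Y_c(t^-(c))+V.$$
We may append showings of roots so that all deadlines exist. This does not affect the original schedule.

*Claim:* If $c$ has level $j\ge1$, then $Y_c(t(c))<\sigma_j$.

*Proof of Claim:* Every child $d$ satisfies $y_u(d)\ge q\,y_u(c)$ for all $u$. By induction, with $\sigma_0=0$, we get $Y_c(t(d))\le Y_d(t(d))/q\le\sigma_{j-1}/q$. Exposure grows by at most $1$ per showing, so $Y_c(t(c))<\sigma_{j-1}/q+V+1=\sigma_j$. *End of proof of Claim.*

Next, (4) gives $V+1\le401k^2\ln\Lambda$. We also have $\ell\le N/9$, $N\le\Lambda/2$ and $\ln\Lambda\le\Lambda/6$. Hence
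$$\sigma_\ell\le(V+1)\,\ell\,k^{\ell-1}\le401\,\ell N\ln\Lambda\le2\Lambda^3.$$

Consider the $\ell N^2$ edges whose two indices lie in $C_0$. For such an edge into $(j,a)$, put $c=anc_j(a)$.

- A wrong edge *fails* if it reaches $H$ by time $t(c)$. By Lemma A.2 and the claim, this has probability at most $\sigma_\ell/H\le2\Lambda^{-4}$.
- A correct edge *fails* if the children of $c$ are learned at $t^-(c)$ but the edge is weak at $t(c)$. By Lemma A.3, this has probability at most $\Lambda^{-4}$.

So, with probability at least $1-2\ell N^2\Lambda^{-4}\ge1-\delta$, no edge fails. Assume this.

By induction on level, every $c$ is learned by time $t(c)$. From then on, its neurons have $k^j$ strong edges and are never engaged. Together with Lemmas A.1 and A.2 for indices outside $C_0$, this shows that no wrong edge ever reaches $H$. The real run therefore equals the ideal run.

If $Y_c(t)\ge\sigma_j$, the claim gives $t>t(c)$, so $c$ and its descendants are learned. By Lemma A.1(3) with $\theta=s$, each of their representatives fires exactly when its concept lies in $supported_{r_1}(B)$. This meets both requirements of Definition 4.1.

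Finally, the exposure of a root is the number of times it is shown, and
$$\sigma_\ell\le(V+1)\,q^{1-\ell}\min\{\ell,1/(1-q)\}.$$
This gives the stated total. ∎

### A.4 Proof of Theorem 5.2

For each $j$, consider a hypothetical ideal pass over the recording in which only layer $j$ is engaged, and the strong edges in the lower layers are exactly the correct ones. By (F), the firing of those layers does not depend on their weak weights. The starting state can thus be fixed independently of the recording, and Lemmas A.2 and A.3 apply.

Each concept $c$ of level at least $1$ has exposure at least $V$ in the recording. Put $t^-(c)=0$, and let $t(c)$ be the first time its exposure reaches $V$. Then $Y_c(t(c))<V+1\le\sigma_\ell$.

The union bound of Section A.3 needs no independence between passes. It shows that, with probability at least $1-\delta$, every hypothetical pass makes exactly the correct edges of its layer strong. On this event, induction on $j$ shows that actual pass $j$ coincides with hypothetical pass $j$. So every concept is learned, and Lemma A.1(3) gives recognition. ∎
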